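# Sharp Limits on Nonmonotonicity for Proximal Newton-Like Methods with Monotone Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for generalized equations $0\in(A+B)(x)$. They apply to every method, possibly randomized, that knows the smooth map $A$ but accesses the maximal monotone operator $B$ only by solving strongly monotone subproblems. Proximal Newton-like methods of this kind converge superlinearly under suitable error bounds when the Jacobian of $A$ is positive semidefinite at the solutions. We show that this guarantee is lost once the Jacobian is only bounded below by $-\sigma\,\mathrm{Id}$, for any $\sigma>0$. Under a Lipschitzian error bound with constant $\kappa$, a dimension-free local linear rate is attainable if and only if $\sigma\kappa<1/2$. For $\sigma\kappa>1/2$, halving the distance to the solution set can require a number of subproblems exponential in the dimension. For problems with a unique solution, the transition occurs at $\sigma\kappa=1$. When $A+B$ is $\kappa^{-1}$-strongly monotone, the optimal rate in infinite dimensions is exactly $\sigma\kappa/(2+\sigma\kappa)$. Regularized optimization problems whose stationary points are global minimizers have no such threshold, but under a Hölderian error bound of order $q<1$, their optimal local rate in infinite dimensions is only $t^{-q/(2-2q)}$.

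## 1. Introduction

We study the problem

$$\text{find } x\in\mathcal H \quad\text{such that}\quad 0\in(A+B)(x), \tag{1.1}$$

in a real Hilbert space $\mathcal H$, with $A$ continuously differentiable and $B$ maximal monotone. The solution set $\mathcal S$ is assumed nonempty and closed. On a neighborhood $U:=\{x\mid \operatorname{dist}(x,\mathcal S)<\epsilon\}$, we assume that $\nabla A$ is uniformly continuous, with nondecreasing modulus $\omega$, and that

$$\langle\nabla A(x)h,h\rangle\ge-\sigma\|h\|^2,\qquad \forall x\in U,\ h\in\mathcal H, \tag{1.2}$$

$$\operatorname{dist}(x,\mathcal S)\le\kappa\|w\|^q,\qquad \forall x\in U,\ w\in(A+B)(x), \tag{1.3}$$

for some $\sigma,\kappa>0$ and $q\in(0,1]$. The error bound (1.3) is *global* if it holds with $U=\mathcal H$. An important special case of (1.1) is regularized optimization,

$$\min_{x\in\mathcal H}\ F(x):=f(x)+\Psi(x), \tag{1.4}$$

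where $\Psi$ is convex, proper, and closed, $A=\nabla f$, and $B=\partial\Psi$.

Lee and Wright [9] analyze the iteration

$$x_{t+1}\approx(H_t+B)^{-1}(H_t-A)(x_t),\qquad H_t=J_t+\mu_t\mathrm{Id}, \tag{1.5}$$

in which $\mu_t>0$ and $J_t$ is a positive semidefinite, possibly non-Hermitian approximation of $\nabla A(x_t)$. They obtain superlinear convergence without isolated solutions, monotonicity of $A$, or Lipschitz continuity of $\nabla A$. If $\nabla A$ is Lipschitz, every $q>1/2$ is allowed. Their accuracy requirement on $J_t$, however, forces $\nabla A$ to be positive semidefinite at the limit of the iterates. For (1.4), a footnote in Section 3.1 of their February 2026 version states, without proof, that this local convexity is needed for superlinear convergence.

We ask how far semidefiniteness can be relaxed if the algorithm may be redesigned completely, provided that its subproblems remain monotone.

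**Definition 1.1.** A *monotone-subproblem method* (briefly, a *method*) is given $A$, the problem constants, and a point $x_0$. At iteration $t=0,1,\dots$, it chooses a continuous, strongly monotone map $G_t:\mathcal H\to\mathcal H$ and receives the unique $z_t$ satisfying

$$0\in G_t(z_t)+B(z_t). \tag{1.6}$$

For (1.4), it also receives $\Psi(x_t)$. It then chooses any $x_{t+1}\in\mathcal H$. The choices may depend on all information received so far and on a random seed. For randomized methods, $G_t(x)$ and $x_{t+1}$ are assumed jointly measurable in the seed, that information, and $x$.

The exact step in (1.5) corresponds to $G_t(x)=A(x_t)+H_t(x-x_t)$. The definition also covers quasi-Newton metrics, nonlinear regularization, extrapolation, proximal gradient corrections, and line searches, with each subproblem or evaluation counted as an iteration. No span condition is imposed, and $G_t$ may be arbitrarily ill-conditioned.

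The error bound in [9] uses the residual $r(x):=\|x-(\mathrm{Id}+B)^{-1}(x-A(x))\|$ in place of $\|w\|$. Nonexpansiveness of the resolvent gives $r(x)\le\|w\|$, so that bound implies (1.3) near $\mathcal S$. Conversely, all our hard problems have $A=-\sigma\mathrm{Id}$. The point $x'=(\mathrm{Id}+B)^{-1}(x+\sigma x)$ then satisfies $(1+\sigma)(x-x')\in(A+B)(x')$, so a global bound (1.3) gives

$$\operatorname{dist}(x,\mathcal S)\le r(x)+\kappa(1+\sigma)^q\,r(x)^q.$$

These problems therefore meet the smoothness and error bound assumptions of [9]. Only semidefiniteness fails.

### 1.1. Related Works

Superlinear convergence of damped proximal Newton methods under error bounds was established for convex $f$ by Yue et al. [20] and Mordukhovich et al. [14]. The extensions in [12, 18, 9] retain a semidefiniteness condition at the limit. Liu, Pan, and Qian [11] use a weaker second-order condition, but their subproblems may be nonconvex and thus fall outside Definition 1.1. Some restriction on the subproblems is unavoidable in a lower bound, because for affine $A$ the undamped Newton subproblem is (1.1) itself.

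Local convergence of proximal point methods without monotonicity was studied by Pennanen [17]. Luke and Tam [13] and Evens et al. [6] obtain linear rates by combining metric subregularity with a weakened form of monotonicity. When $\mathcal S=\{x^*\}$ and $q=1$, our assumptions locally imply the weak Minty inequality $\langle w,x-x^*\rangle\ge-\sigma\kappa^2\|w\|^2$, and the condition $\sigma\kappa<1$ parallels the parameter range of Alacaoglu, Kim, and Wright [1]. Our upper bounds adapt this proximal point reasoning. Their role is to show that the lower bounds are sharp.

Lower bounds based on hidden directions go back to Nemirovski and Yudin [15]. Woodworth and Srebro [19] treat Euclidean proximal oracles for convex finite sums. Carmon et al. [4] use functions in which each coordinate activates the next, an idea that we borrow. Related bounds concern derivative or subgradient oracles under the Polyak–Łojasiewicz condition [21], weak convexity [10], or monotonicity [8].

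Closest to our exact rate is the bound of Park and Ryu [16] for contractions. After a fixed-point reformulation, it yields the constant $\sigma\kappa/(2+\sigma\kappa)$ for deterministic methods that evaluate $B^{-1}$ at points of their choice. It does not cover (1.6), where the point of evaluation depends on the unknown operator through an arbitrary monotone map.

Exponential lower bounds for Brouwer fixed points are due to Hirsch, Papadimitriou, and Vavasis [7]; see Diakonikolas [5] for their consequences for slightly expansive maps. Those results do not prescribe an error bound constant.

### 1.2. Contributions

Our results hold for every $\sigma>0$, and the starting point may be arbitrarily close to $\mathcal S$.

1. For $q=1$, we locate the boundary of dimension-free local convergence at $\sigma\kappa=1/2$. Below it, a linear rate is attainable. At it, convergence in infinite dimensions can be arbitrarily slow. Above it, halving the distance in $\mathbb R^n$ can take $e^{\Omega(n)}$ subproblems. With a unique solution, the linear and exponential regimes are $\sigma\kappa<1$ and $\sigma\kappa>1$.
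2. For $q=1$ and $\sigma\kappa<1/2$, the optimal linear rate in infinite dimensions lies between $\sigma\kappa/(2-3\sigma\kappa)$ and $2\sigma\kappa$. This determines the asymptotic number of subproblems within a factor of four. If $A+B$ is $\kappa^{-1}$-strongly monotone, the optimal rate equals $\sigma\kappa/(2+\sigma\kappa)$ for every value of $\sigma\kappa$.
3. For infinite-dimensional problems (1.4) whose stationary points are global minimizers, we determine the local complexity up to constant factors for every $q\in(0,1]$. For $q<1$, the optimal rate for the distance is $t^{-q/(2-2q)}$.
4. No deterministic method is locally superlinearly convergent on all problems (1.4), even when $\mathcal H=\mathbb R$ and $F$ is strongly convex.

### 1.3. Notation

We write $d_t:=\operatorname{dist}(x_t,\mathcal S)$ and $\xi_+:=\max\{\xi,0\}$. Fix a class of problems with common $\sigma,\kappa,q,\epsilon,\omega$. A rate $\varrho\in(0,1)$ is *attainable* if there are a method and a radius $R>0$ such that $d_t=O(\varrho^t)$ almost surely, for every problem in the class, whenever $d_0\le R$. The *optimal rate* is the infimum of the attainable rates.

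We use the following facts from [3]. A continuous monotone map defined on the whole space is maximal monotone. A sum of two maximal monotone operators is maximal if one has full domain. A strongly monotone maximal operator is surjective. A monotone operator $M$ is maximal if $M+m\mathrm{Id}$ is surjective for some $m>0$.

### 1.4. Organization

Section 2 gives attainable rates for (1.1), and Section 3 proves the corresponding lower bounds. Section 4 treats (1.4). The one-dimensional example is in Appendix A.

## 2. Local Convergence

We use (1.5) with a fixed damping $\lambda>\sigma$ and a fixed step size $\alpha>0$:

$$G_t(x)=A(x_t)+(\nabla A(x_t)+\lambda\mathrm{Id})(x-x_t),\qquad p_t:=z_t-x_t,\qquad x_{t+1}=x_t+\alpha p_t. \tag{2.1}$$

By (1.2), $G_t$ is strongly monotone when $x_t\in U$. The computable vector $w_t:=A(z_t)-G_t(z_t)$ belongs to $(A+B)(z_t)$.

**Lemma 2.1.** *Assume (1.2). For $d_t$ sufficiently small, the segment $[x_t,z_t]$ lies in $U$, and*

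$$\|p_t\|=O(d_t),\qquad \|w_t+\lambda p_t\|\le\omega(\|p_t\|)\|p_t\|.$$

*If $\lambda=2\sigma$, then $\|p_t\|\le(1+\omega(2d_t)/\sigma)\,d_t$. The threshold on $d_t$ and the implied constant depend only on $\sigma,\lambda,\epsilon,\omega$.*

*Proof.* Take $\bar x\in\mathcal S$ such that $v:=x_t-\bar x$ has $\|v\|\le2d_t<\epsilon$. The vector $e:=A(x_t)-A(\bar x)-\nabla A(x_t)v$ satisfies $\|e\|\le\omega(2d_t)\|v\|$. Since $-G_t(z_t)\in B(z_t)$ and $-A(\bar x)\in B(\bar x)$, monotonicity gives

$$\langle\nabla A(x_t)(v+p_t)+\lambda p_t+e,\ v+p_t\rangle\le0.$$

Using (1.2), we obtain

$$\lambda\langle p_t,v+p_t\rangle-\sigma\|v+p_t\|^2\le\|e\|\,\|v+p_t\|. \tag{2.2}$$

Hence $(\lambda-\sigma)\|v+p_t\|\le\lambda\|v\|+\|e\|$, so $\|p_t\|=O(d_t)$ and $[x_t,z_t]\subset U$ for small $d_t$. The bound on $w_t+\lambda p_t=A(z_t)-A(x_t)-\nabla A(x_t)p_t$ follows by integration.

For $\lambda=2\sigma$, the left side of (2.2) equals $\sigma(\|p_t\|^2-\|v\|^2)$. Thus $\|p_t\|\le\|v\|+\|e\|/\sigma$, and we let $\|v\|$ decrease to $d_t$. ∎

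**Theorem 2.2.** *Assume (1.2) and (1.3) with $q=1$, and let $\varrho<1$. Suppose that one of the following holds:*

1. *$\varrho>2\sigma\kappa$;*
2. *$\mathcal S$ is a singleton and $\varrho>\sigma\kappa$;*
3. *$A+B$ is $\kappa^{-1}$-strongly monotone and $\varrho>\sigma\kappa/(2+\sigma\kappa)$.*

*Then there are $\lambda$, $\alpha$, and $R>0$, depending only on $\sigma,\kappa,\varrho,\epsilon,\omega$, such that (2.1) satisfies $d_{t+1}\le\varrho d_t$ for all $t$ whenever $d_0\le R$.*

*Proof.* It suffices to prove the inequality for small $d_t$. In case 1, take $\lambda=2\sigma$ and $\alpha=1$. Lemma 2.1 gives $d_{t+1}\le\kappa\|w_t\|\le(2\sigma\kappa+o(1))d_t$.

In the other cases, write $\mathcal S=\{x^*\}$ and $v=x_t-x^*$. We find a constant $b>0$ such that, for small $d_t$,

$$\|v+bp_t\|\le\varrho b\|p_t\|. \tag{2.3}$$

In case 2, choose $\lambda>\sigma$ with $\lambda\kappa<\varrho$. Then $\|v+p_t\|\le\kappa\|w_t\|\le(\lambda\kappa+o(1))\|p_t\|$, so $b=1$ works.

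In case 3, choose $\lambda>\sigma$ with $\lambda\kappa/(2+\lambda\kappa)<\varrho$. The inequality $\kappa\langle w_t,v+p_t\rangle\ge\|v+p_t\|^2$ is equivalent to $\|v+p_t-\kappa w_t/2\|\le\kappa\|w_t\|/2$. By Lemma 2.1, (2.3) holds with $b=1+\lambda\kappa/2$.

Now set $\alpha=(1-\varrho^2)b$. Expanding the squares shows that

$$\|v+\alpha p_t\|^2-\varrho^2\|v\|^2=(1-\varrho^2)\big(\|v+bp_t\|^2-\varrho^2b^2\|p_t\|^2\big)\le0. \qquad ∎$$

## 3. Lower Bounds for Generalized Equations

Throughout this section, $A=-\sigma\mathrm{Id}$ and $x_0=0$. Dividing $A$, $B$, and $G_t$ by $\sigma$ preserves the subproblem solutions and replaces $\kappa$ by $\kappa\sigma^q$. We therefore take $\sigma=1$ in the proofs of all lower bounds.

### 3.1. Exponential Cost Above the Threshold

In the first construction, every value of $A+B$ is parallel to one fixed vector. The error bound constrains only the length of this value, and it leaves enough freedom to make that length uninformative at most points.

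**Theorem 3.1.** *Let $\mathcal H=\mathbb R^n$ with $n\ge3$, and let $R>0$. Consider either of the following cases:*

1. *$\sigma\kappa>1/2$, with $\theta:=1/(2\sigma\kappa)$;*
2. *$\sigma\kappa>1$, with $\theta:=1/(\sigma\kappa)$.*

*Set $\delta:=\min\{1/2,(1-\theta^2)/(1+\theta^2)\}$. For every method, there is a Lipschitz continuous monotone map $B$ such that (1.3) holds globally with $q=1$, $d_0=R$, and, with probability at least $1/2$,*

$$d_t>R/2\qquad\text{for all } t\le\tfrac18\exp\big((n-1)\delta^2/2\big).$$

*The solution set is a line in case 1 and a point in case 2.*

*Proof.* Fix a unit vector $e$. In case 1, let $\Pi$ be the projection onto $e^\perp$ and $b=2$. In case 2, let $\Pi=\mathrm{Id}$ and $b=1$. In both cases $b\theta=1/\kappa$ and

$$b\,\|\Pi h\|\,|\langle h,e\rangle|\le\|h\|^2,\qquad\forall h.$$

Consequently, $B_\psi(x):=x+b\psi(x)e$ is monotone and Lipschitz whenever $\psi(x)$ is a $1$-Lipschitz function of $\Pi x$.

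For $a$ in the range of $\Pi$ with $\|a\|=R$, define

$$D_a(x):=\|\Pi x-a\|,\qquad \psi_0(x):=\sqrt{(1-\delta)(\|\Pi x\|^2+R^2)},$$

$$\psi_a:=\min\{D_a,\max\{\psi_0,\theta D_a\}\}.$$

All three are $1$-Lipschitz functions of $\Pi x$. For $B=B_{\psi_a}$, we have $(A+B)(x)=b\psi_a(x)e$ and $\theta D_a\le\psi_a\le D_a$. Thus $\mathcal S=\{x\mid\Pi x=a\}$, $\operatorname{dist}(x,\mathcal S)=D_a(x)$, and (1.3) holds globally.

Call $x$ *uninformative* if $|\langle\Pi x,a\rangle|\le\delta R\|\Pi x\|$. At such a point,

$$(1-\delta)(\|\Pi x\|^2+R^2)\le D_a(x)^2\le(1+\delta)(\|\Pi x\|^2+R^2).$$

Since $\theta^2(1+\delta)\le1-\delta$, it follows that $\psi_a(x)=\psi_0(x)$. Also, $D_a(x)\ge R/\sqrt2$.

Let $T$ be the integer part of the stated bound on $t$. Run the method on $B_{\psi_0}$, and independently draw $a$ uniformly from the sphere of radius $R$ in the range of $\Pi$. On the unit sphere of $\mathbb R^k$, the cap $\{u\mid\langle u,v\rangle\ge\delta\}$ with $\|v\|=1$ has normalized measure at most $e^{-k\delta^2/2}$ [2, Lemma 2.2]. Hence the $2T$ points $z_0,\dots,z_{T-1},x_1,\dots,x_T$ are all uninformative, except with probability at most $4Te^{-(n-1)\delta^2/2}\le1/2$.

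On this event, each $z_t$ also solves (1.6) for $B_{\psi_a}$. By uniqueness and induction, the runs on the two operators agree through $x_T$. Averaging over $a$ gives one fixed $a$ with the claimed property. ∎

**Remark 3.2 (Hölderian error bounds).** If $q<1$, the exponential bound applies for all $\sigma,\kappa>0$. Use case 2 with the constant $2/\sigma$, so that $\delta=1/2$. On $U$, the resulting problems satisfy $\operatorname{dist}(x,\mathcal S)\le\epsilon^{1-q}(2\|w\|/\sigma)^q$. This gives (1.3) for a radius $\epsilon$ independent of $n$ and $R$.

### 3.2. Operators That Reveal One Coordinate per Subproblem

We now let $\mathcal H$ be separable and infinite-dimensional. The hard operators are first defined on $\ell^2$, with coordinates $s=(s_0,s_1,\dots)$, and then embedded in $\mathcal H$.

Because (1.6) is implicit, one subproblem could in principle activate many coordinates. We prevent this with a sign condition. If the solution of (1.6) moves forward along a direction unknown to the method, then monotonicity of $G_t$ keeps the corresponding value of $B$ from being appreciably positive in that direction.

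**Definition 3.3.** A maximal monotone operator $C$ on $\ell^2$ is a *chain* with tolerances $\tau_k>0$, $k\ge1$, if for each $j\ge1$ there is a maximal monotone operator $C_j$ on $\mathbb R^{j+1}$, with $C_j(0)\neq\emptyset$, that has the following property. Whenever

$$y\in C_j(s)\qquad\text{and}\qquad(s_j\le0\ \text{ or }\ y_j\le\tau_j), \tag{3.1}$$

we have $(y,\eta_{j+1},\eta_{j+2},\dots)\in C(s,0,0,\dots)$ for every square-summable $\eta$ with $|\eta_k|\le\tau_k$.

For a linear isometry $V:\ell^2\to\mathcal H$, define

$$B_V(Vs):=\{y\in\mathcal H\mid V^*y\in C(s)\},$$

and let $B_V$ be empty outside the range of $V$. This operator is the product of a copy of $C$ and the normal cone of $\{0\}$ in the orthogonal complement, so it is maximal monotone. If $C=\partial\Psi$, then $B_V$ is the subdifferential of the function equal to $\Psi(s)$ at $Vs$ and to $+\infty$ off the range of $V$.

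The zeros of $B_V-\mathrm{Id}$ are the images of those of $C-\mathrm{Id}$. Global error bounds and strong monotonicity pass from $C-\mathrm{Id}$ to $B_V-\mathrm{Id}$ with the same constants.

**Lemma 3.4.** *Let $C$ be a chain. Suppose that $C-\mathrm{Id}$ has a zero, and that all its zeros have the same coordinates $s_k=a_k>0$ for $k\ge1$. For every method, there is an isometry $V$ such that, on the problem $A=-\mathrm{Id}$, $B=B_V$, with probability at least $0.99$,*

$$d_t\ge\frac12\Big(\sum_{k>t}a_k^2\Big)^{1/2},\qquad\forall t\ge0.$$

*Proof.* Fix an orthonormal basis $b_0,b_1,\dots$ of $\mathcal H$. The columns of $V$ will be $e_k=b_{n_k}$, for nonrandom indices $0=n_0<n_1<\cdots$. Let $E_t:=\operatorname{span}\{e_0,\dots,e_t\}$. We choose the indices while constructing a simulated run for every seed.

Suppose that $e_0,\dots,e_t$ and the replies to iterations $0,\dots,t-1$ have been defined. They determine the random objects $x_t$ and $G_t$. In the optimization case, the simulated function value is $\Psi(s,0,\dots)$ if $x_t\in E_t$ has coordinates $s$, and $+\infty$ if $x_t\notin E_t$.

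For a candidate $e_{t+1}=b_n$, let the simulated reply $z_t=\sum_{k\le t+1}s_ke_k$ be the unique solution of

$$y\in C_{t+1}(s),\qquad y_k:=-\langle G_t(z_t),e_k\rangle,\quad 0\le k\le t+1. \tag{3.2}$$

Fix $y^0\in C_{t+1}(0)$, and let $\mu>0$ be the strong monotonicity modulus of $G_t$. From $\langle y-y^0,s\rangle\ge0$, we get

$$\|z_t\|\le N:=(\|G_t(0)\|+\|y^0\|)/\mu.$$

The number $N$ does not depend on $n$. The set $K_t:=\{x\in E_t\mid\|x\|\le N\}$ is compact, and hence so is $G_t(K_t)$. Inner products with $b_n$ tend to zero uniformly on compact sets. For each seed, the following statements therefore hold for all large $n$:

- (a) $|\langle G_t(x),b_n\rangle|\le\tau_{t+1}$ for all $x\in K_t$;
- (b) $|\langle G_i(z_i),b_n\rangle|\le\tau_{t+1}$ for all $i<t$;
- (c) $|\langle x_i,b_n\rangle|\le a_{t+1}/2$ for all $i\le t$;
- (d) either $x_t\in E_t$, or $\langle x_t,b_l\rangle\ne0$ for some $l<n$ outside $\{n_0,\dots,n_t\}$.

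Choose $n_{t+1}>n_t$ so that all four hold at $n=n_{t+1}$ with probability at least $1-2^{-t-1}/100$. This completes the construction. With probability at least $0.99$, the statements hold at every stage. We fix a seed in this event.

We claim that the simulated replies are the true ones. Put $j=t+1$ and write $z_t=x+s_je_j$ with $x\in K_t$. If $s_j>0$, monotonicity of $G_t$ and (a) give

$$y_j=-\langle G_t(z_t),e_j\rangle\le-\langle G_t(x),e_j\rangle\le\tau_j.$$

Thus (3.1) holds. Statement (b) at the later stages gives $|\langle G_t(z_t),e_k\rangle|\le\tau_k$ for all $k>j$. The chain property now yields $-G_t(z_t)\in B_V(z_t)$. By (d), $x_t$ is either in $E_t$ or outside the range of $V$, so the simulated function value is also correct.

By induction, the true run equals the simulated run. Statement (c) gives $|\langle x_t,e_k\rangle|\le a_k/2$ for all $k>t$, whereas every solution has coordinate $a_k$ along $e_k$. ∎

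We next construct two chains. Let $m\ge1$, and let $c_0,c_1,\dots$ be a positive square-summable sequence with $c_{k-1}>(2m-1)c_k$. For $k\ge1$, set

$$a_k:=\frac{c_{k-1}+c_k}{2m},\qquad\tau_k:=a_k-c_k>0.$$

On square-summable sequences indexed by $k\ge1$, define

$$W(u):=(c_0,(u_1)_+,(u_2)_+,\dots),\qquad K:=\frac{\mathrm{Id}+W}{2m},$$

$$h(u):=\sum_{k\ge1}\tau_k|u_k|,\qquad M:=K^{-1}+\partial h.$$

Writing $s=(s_0,s')$, we put

$$C^{\mathrm I}(s):=\big(s_0+2\sqrt m\,\|s'-a\|,\ M(s')\big),\qquad C^{\mathrm{II}}(s):=\big(ms_0,\ M(s')\big). \tag{3.3}$$

**Lemma 3.5.** *Both operators in (3.3) are chains. The zero set of $C^{\mathrm I}-\mathrm{Id}$ is $\mathbb R\times\{a\}$, and*

$$\|w\|\ge(m+1)\|s'-a\|,\qquad\forall w\in(C^{\mathrm I}-\mathrm{Id})(s). \tag{3.4}$$

*If $m>1$, then $C^{\mathrm{II}}-\mathrm{Id}$ is $(m-1)$-strongly monotone, with zero $(0,a)$.*

*Proof.* The map $W=2mK-\mathrm{Id}$ is nonexpansive. Squaring this property gives

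$$\langle K(u)-K(v),u-v\rangle\ge m\|K(u)-K(v)\|^2.$$

Thus $K^{-1}$ is maximal monotone and $m$-strongly monotone. The same holds for $M$, because $h$ is convex and Lipschitz. In particular, $M$ is surjective, so $M-m\mathrm{Id}$ is maximal monotone.

The continuous map $s\mapsto(s_0+2\sqrt m\|s'-a\|,ms')$ is monotone, since $\xi^2-2\sqrt m\,\xi\zeta+m\zeta^2\ge0$ for all real $\xi,\zeta$. Adding $s\mapsto(0,(M-m\mathrm{Id})(s'))$ shows that $C^{\mathrm I}$ is maximal monotone. Maximality of $C^{\mathrm{II}}$ is immediate.

We have $K(c_1,c_2,\dots)=a$ and $\tau\in\partial h(a)$, so $a\in M(a)$. Strong monotonicity gives $\|y'-s'\|\ge(m-1)\|s'-a\|$ for $y'\in M(s')$. Since $4m+(m-1)^2=(m+1)^2$, we obtain (3.4) and the assertions about zeros.

Define $C_j$ by the same formulas, keeping only the first $j$ coordinates of $W$, $K$, and $h$, and padding $s'$ with zeros in $\|s'-a\|$. The preceding argument shows that $C_j$ is maximal monotone. Its value at $0$ is nonempty because $K(-c_0,0,\dots,0)=0$.

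Suppose that (3.1) holds. For the truncated maps, write $s'=K(u)$ and $y'=u+\zeta$ with $\zeta\in\partial h(s')$. If $s_j\le0$, then $u_j=2ms_j-W(u)_j\le0$. If $s_j>0$, then $\zeta_j=\tau_j$, and $u_j=y_j-\tau_j\le0$. In both cases $(u_j)_+=0$, so the untruncated $K$ maps $(u,0,\dots)$ to $(s',0,\dots)$. Finally, $(\zeta,\eta)\in\partial h(s',0,\dots)$ whenever $|\eta_k|\le\tau_k$. This is the chain property. ∎

**Theorem 3.6.** *Let $\mathcal H$ be separable and infinite-dimensional, and fix $R>0$ and a method. In each case below, there is a maximal monotone $B$ such that (1.3) holds globally with $q=1$, $d_0=R$, and the stated bound holds with probability at least $0.99$.*

1. *If $\sigma\kappa\le1/2$ and $0<\varrho<\sigma\kappa/(2-3\sigma\kappa)$, then $d_t\ge\frac12R\varrho^t$ for all $t$.*
2. *If $\sigma\kappa=1/2$ and $\{\delta_t\}$ is any positive sequence tending to zero, then $d_t\ge\delta_t$ for all large $t$.*
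3. *If $0<\varrho<\sigma\kappa/(2+\sigma\kappa)$, then $d_t\ge\frac12R\varrho^t$ for all $t$, with $A+B$ being $\kappa^{-1}$-strongly monotone.*

*Proof.* In case 1, use $C^{\mathrm I}$ with $m=\kappa^{-1}-1\ge1$. In case 3, use $C^{\mathrm{II}}$ with $m=\kappa^{-1}+1$. In both cases, the assumption on $\varrho$ is exactly $\varrho<1/(2m-1)$, so $c_k=c_0\varrho^k$ is admissible. Choose $c_0$ so that $\|a\|=R$. Then $\sum_{k>t}a_k^2=R^2\varrho^{2t}$, and Lemmas 3.4 and 3.5 apply.

In case 2, use $C^{\mathrm I}$ with $m=1$, so that every positive, strictly decreasing, square-summable $c$ is admissible. Choose increasing positive integers $N_i$ such that $\delta_t\le2^{-i}$ for $t\ge N_i$, and set

$$g_t:=\sum_{i\ge1}2^{-i}\exp(-t/N_{i+1}).$$

This sequence is strictly convex and decreases to zero. For $N_i\le t<N_{i+1}$, it satisfies $g_{t+1}\ge2^{-i}/3\ge\delta_t/3$. Put $c_k=b\sqrt{g_k-g_{k+1}}$, with $b>0$ chosen so that $\|a\|=R$. Since $a_k>c_k$, Lemma 3.4 gives $d_t\ge\frac b2\sqrt{g_{t+1}}\ge\delta_t$ for all large $t$. ∎

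**Remark 3.7 (Complexity regimes).** For $q=1$, Theorems 2.2, 3.1, and 3.6 combine as follows. The optimal rates refer to infinite dimensions.

| Problem class | Range | Conclusion |
|---|---|---|
| General | $\sigma\kappa<1/2$ | Optimal rate in $[\sigma\kappa/(2-3\sigma\kappa),\,2\sigma\kappa]$ |
| General | $\sigma\kappa=1/2$ | Arbitrarily slow in infinite dimensions |
| General | $\sigma\kappa>1/2$ | $e^{\Omega(n)}$ subproblems to halve $d_0$ in $\mathbb R^n$ |
| Unique solution | $\sigma\kappa<1$ | Optimal rate in $[\sigma\kappa/(2+\sigma\kappa),\,\sigma\kappa]$ |
| Unique solution | $\sigma\kappa>1$ | $e^{\Omega(n)}$ subproblems to halve $d_0$ in $\mathbb R^n$ |
| $\kappa^{-1}$-strongly monotone | All | Optimal rate $\sigma\kappa/(2+\sigma\kappa)$ |

In the first row, put $\beta=2\sigma\kappa$. The lower endpoint is $\beta/(4-3\beta)\ge\beta^4$, because $\beta^3(4-3\beta)\le1$ by the arithmetic–geometric mean inequality. Thus no method improves on the asymptotic worst-case iteration count of (2.1), with $\lambda=2\sigma$ and $\alpha=1$, by more than a factor of four.

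## 4. Regularized Optimization

For (1.4), decrease of the objective removes the restriction on $\sigma\kappa$. We first give an upper bound by the usual descent argument, and then show that no method improves its order.

**Theorem 4.1.** *Consider (1.4) under (1.2) and (1.3), and assume that every point of $\mathcal S$ is a global minimizer. Apply (2.1) with $\lambda=2\sigma$ and $\alpha=1$, and let $d_0$ be sufficiently small in terms of $\sigma,\kappa,q,\epsilon,\omega$. If $q=1$, then*

$$d_t=O\Big(\Big(1+\frac1{9\sigma\kappa(1+\sigma\kappa)}\Big)^{-t/2}\Big).$$

*If $q<1$, and $i<t$ minimizes $\|w_i\|$, then $\operatorname{dist}(z_i,\mathcal S)=O(t^{-q/(2-2q)})$.*

*Proof.* Let $\Delta_t:=F(x_t)-\min F$. By Lemma 2.1, there is $R_1\in(0,\epsilon/3)$ such that $d_t\le R_1$ implies

$$\|p_t\|\le2d_t,\qquad\omega(\|p_t\|)\le\sigma,\qquad\|w_t\|\le3\sigma\|p_t\|.$$

For such $t$, add the subgradient inequality for $-G_t(z_t)\in\partial\Psi(z_t)$ to the Taylor expansion of $f$ at $x_t$. This gives

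$$\Delta_t-\Delta_{t+1}\ge\tfrac12\langle\nabla^2f(x_t)p_t,p_t\rangle+\big(2\sigma-\tfrac12\omega(\|p_t\|)\big)\|p_t\|^2\ge\sigma\|p_t\|^2\ge\frac{\|w_t\|^2}{9\sigma}. \tag{4.1}$$

Segments from $x_{t+1}$ to its nearly nearest points in $\mathcal S$ lie in $U$. Convexity of $\Psi$, (1.2), and (1.3) therefore give

$$\Delta_{t+1}\le\|w_t\|d_{t+1}+\tfrac\sigma2d_{t+1}^2\le\kappa\|w_t\|^{1+q}+\tfrac12\sigma\kappa^2\|w_t\|^{2q}. \tag{4.2}$$

Since $\|w_0\|\le6\sigma d_0$, both $d_1$ and $\Delta_1$ tend to zero with $d_0$. For $t\ge1$, (4.1) and (1.3) give

$$d_{t+1}\le\kappa(9\sigma\Delta_t)^{q/2}\le\kappa(9\sigma\Delta_1)^{q/2}. \tag{4.3}$$

By induction, $d_t\le R_1$ for all $t$ when $d_0$ is small enough.

If $q=1$, (4.1) and (4.2) imply $\Delta_{t+1}\le9\sigma\kappa(1+\sigma\kappa)(\Delta_t-\Delta_{t+1})$. The claim follows from (4.3).

If $q<1$, boundedness of $\{w_t\}$ yields $\Delta_t-\Delta_{t+1}\ge c\Delta_{t+1}^{1/q}$ for some $c>0$. At most $1+\delta^{1-1/q}/c$ terms of $\{\Delta_t\}$ can then lie in $(\delta,2\delta]$. Summing over dyadic $\delta$ gives $\Delta_t=O(t^{-q/(1-q)})$. By (4.1),

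$$\min_{t\le i<2t}\|w_i\|^2\le9\sigma\Delta_t/t=O(t^{-1/(1-q)}),$$

and (1.3) completes the proof. ∎

For the lower bound, we need a chain that is a subdifferential. Let $\varrho\in(0,1]$, and let $a_1,a_2,\dots$ be positive and square-summable with $a_{k+1}\le\varrho a_k$. Set

$$\gamma:=\tfrac1{25},\qquad L:=1+\gamma/\varrho,\qquad\beta:=L-1+2\gamma,$$

$$\chi_0\equiv1,\qquad\chi_k(\xi):=\Big(\frac{(L\xi-\beta a_k)_+}{(1-2\gamma)a_k}\Big)^2,\quad k\ge1.$$

For $k\ge1$, the function $\chi_k$ is nondecreasing, with $\chi_k(0)=0$ and $\chi_k(a_k)=1$. On the compact box $Q:=\{s\in\ell^2\mid s_0=0,\ 0\le s_k\le a_k\ \forall k\ge1\}$, define

$$g(s):=\sum_{k\ge1}\Big(\frac L2s_k^2+\gamma a_ks_k-\beta a_ks_k\chi_{k-1}(s_{k-1})\Big). \tag{4.4}$$

Let $\Psi$ equal $g$ on $Q$ and $+\infty$ elsewhere.

**Lemma 4.2.** *The function $\Psi$ is convex, proper, and closed, and $\partial\Psi$ is a chain with tolerances $\tau_k=\gamma a_k$. If $s\in Q$ and $j\ge1$ is the first index with $s_j<a_j$, then*

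$$\|w\|\ge\gamma\Big(a_j+\frac{a_j-s_j}{\varrho}\Big),\qquad\forall w\in\partial\Psi(s)-s. \tag{4.5}$$

*The only stationary point of $\Psi-\frac12\|\cdot\|^2$ is its global minimizer $s^*=(0,a)$.*

*Proof.* The terms of (4.4) are $O(a_k^2)$ on $Q$, so the series converges uniformly and $g$ is continuous. On $[0,a_k]$,

$$0\le\chi_k'\le\frac{2L}{(1-2\gamma)a_k},\qquad0\le\chi_k''\le\frac{2L^2}{(1-2\gamma)^2a_k^2},$$

where the second derivative exists except at one point. Each partial sum of (4.4) is continuously differentiable and piecewise smooth. Its second derivative along a segment in $Q$ with direction $v$ is at least

$$L\Big(1-\frac{2\beta L\varrho^2}{(1-2\gamma)^2}-\frac{4\beta\varrho}{1-2\gamma}\Big)\sum_kv_k^2,$$

where the sum runs over the coordinates involved. Since $\beta\varrho\le3\gamma$ and $L\varrho\le1+\gamma$, the two fractions are below $0.30$ and $0.53$. The partial sums, and hence $g$, are convex on $Q$. The partial derivatives are

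$$\partial_kg(s)=Ls_k+\gamma a_k-\beta a_k\chi_{k-1}(s_{k-1})-\beta a_{k+1}s_{k+1}\chi_k'(s_k). \tag{4.6}$$

Let $C_j$ be the subdifferential of the restriction of $\Psi$ to coordinates $0,\dots,j$. Its value at $0$ contains the gradient of the $j$th partial sum. Suppose that (3.1) holds, and pad $s$ with zeros. If $s_j>0$, then decreasing $s_j$ is feasible, so

$$\gamma a_j\ge y_j\ge\partial_jg(s)\ge Ls_j+\gamma a_j-\beta a_j.$$

Thus $\chi_j(s_j)=0$, which also holds if $s_j=0$. By (4.6), $\partial_kg(s)=\gamma a_k$ for all $k>j$.

Extend $y$ by any square-summable sequence with $|y_k|\le\gamma a_k$ for $k>j$. For every $\tilde s\in Q$ and $k\ge1$, we then have

$$(\partial_kg(s)-y_k)(\tilde s_k-s_k)\ge0.$$

For $k\le j$ this follows from $y\in C_j(s)$, and for $k>j$ from $\tilde s_k\ge0=s_k$. Convexity gives $g(\tilde s)\ge g(s)+\langle y,\tilde s-s\rangle$ for finitely supported $\tilde s$, and continuity extends this to $Q$. Hence $y\in\partial\Psi(s)$, which proves the chain property.

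Now let $j$ be as in (4.5), and let $y\in\partial\Psi(s)$. Increasing $s_j$ is feasible and $\chi_{j-1}(s_{j-1})=1$, so (4.6) yields

$$y_j-s_j\le(L-1)s_j+\gamma a_j-\beta a_j=-\gamma\big(a_j+(a_j-s_j)/\varrho\big).$$

This proves (4.5), so no point other than $s^*$ is stationary. A global minimizer exists by compactness and is stationary, so it equals $s^*$. ∎

**Theorem 4.3.** *Let $\mathcal H$ be separable and infinite-dimensional, $f=-\frac\sigma2\|\cdot\|^2$, and $x_0=0$. Fix $\kappa,R>0$ and $q\in(0,1]$. If $q<1$, assume that $R^{1-q}\le\sqrt q\,\kappa(\sigma/25)^q$.*

*For every method, there is a convex, proper, closed $\Psi$ such that the only stationary point of $F$ is its global minimizer, (1.3) holds globally, $d_0=R$, and, with probability at least $0.99$, for all $t\ge0$,*

$$d_t\ge\begin{cases}\dfrac R2\Big(1+\dfrac{625}{\sigma^2\kappa^2}\Big)^{-t/2},&q=1,\\[3mm]\dfrac R2\sqrt{1-q}\,(t+1)^{-q/(2-2q)},&q<1.\end{cases}$$

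*Proof.* Take $\sigma=1$. By Lemmas 3.4 and 4.2, it suffices to choose $a$ with $\|a\|=R$, verify (1.3), and estimate the tails of $a$. Let $s,j,w$ be as in (4.5).

For $q=1$, let $a$ be geometric with ratio $\varrho=(1+625/\kappa^2)^{-1/2}$. Then $\varrho/\sqrt{1-\varrho^2}=\gamma\kappa$, and in particular $\gamma\kappa\ge\varrho$. Hence

$$\|s-s^*\|\le(a_j-s_j)+\Big(\sum_{k>j}a_k^2\Big)^{1/2}=(a_j-s_j)+\gamma\kappa a_j\le\kappa\|w\|.$$

Moreover, $\sum_{k>t}a_k^2=R^2\varrho^{2t}$.

For $q<1$, take $\varrho=1$ and $a_k=a_1k^{-\nu}$, where $\nu:=1/(2-2q)$. Since $2\nu-1=2\nu q=q/(1-q)$, comparison with an integral gives

$$\frac{1-q}{q}\,a_1^2\,l^{-2\nu q}\le\sum_{k\ge l}a_k^2\le\frac1q\,a_1^2\,l^{-2\nu q},\qquad l\ge1. \tag{4.7}$$

The upper bound with $l=j$, the inequality $a_1\le R$, and (4.5) imply

$$\|s-s^*\|\le q^{-1/2}a_1^{1-q}a_j^q\le q^{-1/2}R^{1-q}(25\|w\|)^q\le\kappa\|w\|^q.$$

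Finally, (4.7) with $l=1$ gives $a_1^2\ge qR^2$. With $l=t+1$, it then gives $\sum_{k>t}a_k^2\ge(1-q)R^2(t+1)^{-2\nu q}$. ∎

For $q<1$, the exponents in Theorems 4.1 and 4.3 coincide. For $q=1$, the logarithms of the two rates are within universal constant factors of each other, since their ratio is continuous in $\sigma\kappa$ and has finite positive limits at $0$ and $\infty$. The worst-case number of subproblems needed to reach distance $\delta$ is therefore

$$\Theta\left(\frac{\log(1/\delta)}{\log(1+(\sigma\kappa)^{-2})}\right)\qquad\text{as }\delta\to0.$$

## 5. Conclusions

For methods that access a general maximal monotone operator through strongly monotone subproblems, the semidefiniteness required in [9] cannot be replaced by any fixed negative lower bound without losing the superlinear guarantee. Under a Lipschitzian error bound, a dimension-free local linear rate survives exactly when $\sigma\kappa<1/2$. For optimization in infinite dimensions with $1/2<q<1$, arbitrarily small negative curvature turns superlinear convergence into a polynomial rate.

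We have not determined the exact rates within the two intervals in Remark 3.7, nor the behavior at $\sigma\kappa=1$ for problems with a unique solution. Our bounds also leave room for faster methods that exploit additional structure of $B$, such as a known polyhedral description.

## Appendix A. Loss of Superlinear Convergence in One Dimension

The following nested-interval argument, in the style of [15], shows that deterministic methods lose superlinear convergence already on the real line. It also rules out a neighborhood of superlinear convergence that depends on the individual problem.

**Theorem A.1.** *Let $\mathcal H=\mathbb R$, $f(x)=-\sigma x^2/2$, and $\kappa>0$. For every deterministic method, there is a convex $\Psi$ with Lipschitz derivative such that $F$ is $\kappa^{-1}$-strongly convex and the following holds. There is a sequence of starting points converging to the minimizer of $F$, from each of which $\liminf_{t\to\infty}d_t^{1/t}>0$.*

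*Proof.* Take $\sigma=1$ and $m=1/\kappa$, and set $\rho_n:=(64(1+m))^{-n}$. Let $\varphi$ be the even, piecewise linear function with values $\frac18,\frac18,0,-\frac1{16},0$ at $0,\frac18,\frac14,\frac58,1$, and equal to zero beyond $1$. It is $1$-Lipschitz and has integral zero.

We construct continuous functions $T_n$ with slopes in $[m,3m]$, and centers $c_n$, such that

$$T_n(x)=2m(x-c_n)\quad\text{on } I_n:=[c_n-\rho_n,c_n+\rho_n].$$

The associated regularizer is $\Psi_n(x):=x^2/2+\int_{-1}^xT_n$. We start with $c_0=0$ and $T_0(x)=2mx$.

Each $n\ge1$ has a unique representation $n=2^j(2t+1)$ with $j,t\ge0$. Step $n$ answers iteration $t$ of run $j$, which starts from $c_{2^j-1}$. The point $x_t$ and map $G_t$ of this run are determined by replies fixed at earlier steps. For $i\in\{-1,0,1\}$, consider the candidates

$$T^i(x):=T_{n-1}(x)-i\,m\rho_{n-1}\,\varphi\Big(\frac{x-c_{n-1}}{\rho_{n-1}}\Big),\qquad c^i:=c_{n-1}+\frac{i\rho_{n-1}}{16}.$$

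Each $T^i$ has slopes in $[m,3m]$ and equals $2m(x-c^i)$ when $|x-c^i|\le\rho_n$. Let $z^i$ solve (1.6) for $B=\mathrm{Id}+T^i$.

If $|z^i-c^i|\le\rho_n$, then both $z^i$ and $-G_t(z^i)=z^i+T^i(z^i)$ are within $(1+2m)\rho_n<\rho_{n-1}/32$ of $c^i$. If this happened for two indices $i<i'$, we would have $z^i<z^{i'}$ and $G_t(z^i)>G_t(z^{i'})$, contradicting monotonicity. Also, $|x_t-c^i|\le2\rho_n$ holds for at most one index. We can therefore choose $i$ such that

$$|z^i-c^i|>\rho_n,\qquad|x_t-c^i|>2\rho_n.$$

Set $T_n=T^i$ and $c_n=c^i$, and reply with $z^i$ and $\Psi_n(x_t)$.

The intervals $I_n$ are nested, and $T_n$ converges uniformly to a function $T$ with difference quotients in $[m,3m]$. Its zero is $x^*=\lim c_n$, which belongs to every $I_n$. Define $\Psi(x):=x^2/2+\int_{-1}^xT$, so that $F'=T$.

Every modification after step $n$ is supported in $I_n$ and has integral zero. Thus $\Psi=\Psi_n$ outside $I_n$, and all replies are correct for $\Psi$. The starting points converge to $x^*$, while run $j$ satisfies

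$$d_t\ge\rho_n=(64(1+m))^{-2^j(2t+1)},\qquad\forall t\ge0. \qquad ∎$$
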